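\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[nohead,margin=1.0in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Solving Elliptic Problems with Singular Sources in High Dimension:\\ Multiplicative Singularity Splitting and\\ a Sharp Threshold for the Curse of Dimensionality}
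\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the elliptic problem $-\nabla\cdot(\kappa\nabla u)=\mu$ with a singular source can be solved without the curse of dimensionality. The source is an arbitrary finite measure on $\Omega\subset\R^d$, so point, line and surface sources are included. The answer is governed by the scale invariant number $K=|\Omega|^{2/d}\|\nabla\log\kappa\|_{L^\infty}^2$. We write the Green's function as the product of the Laplace fundamental solution and a neural network, and train the network with a weighted $L^1$ residual sampled along rays from the source. For $K\le d$, and for coefficients and domains described by networks of fixed depth and polynomial size, we prove that $e^{CK}\mathrm{poly}(d,1/\epsilon)$ parameters and samples give accuracy $\epsilon$ in $W^{1,1}(\Omega)$. One network of this size serves all sources. Conversely, for a single point source in a ball, every method needs $e^{cK}$ stored bits or evaluations of $\kappa$ in the worst case, however it is trained. Thus, on domains of unit volume, the worst case cost is polynomial exactly when the Lipschitz constant of $\log\kappa$ is $O(\sqrt{\log d})$.
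\end{abstract}

\section{Introduction}

A main reason for solving partial differential equations with neural networks (NNs), for instance by the deep Ritz method \cite{EYu} or by physics informed neural networks \cite{Raissi}, is the hope that the cost grows only polynomially with the dimension $d$. For regular data there is now a substantial theory. Monte Carlo methods have been converted into NNs of polynomial size for Kolmogorov equations \cite{GHJW}, for the Poisson equation \cite{GrohsHerrmann,Beznea}, and for elliptic equations with constant drift and killing \cite{KleinbergKruse}. Variable coefficients have been treated by unrolling iterations \cite{Marwah} and by regularity theory in Barron spaces \cite{ChenHuang}.

In these results the source is at least square integrable. They do not apply to point or line sources, and hence not to the Green's function. We show that for such sources the curse of dimensionality can sometimes be avoided and sometimes cannot, and we locate the transition.

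\subsection{Mathematical formulation}

Let $\Omega\subset\R^d$, $d\ge3$, be a bounded domain, and let $\mu$ be a finite signed Borel measure on $\Omega$ with total variation $\|\mu\|$. We study
\begin{equation}\label{problem}
-\nabla\cdot(\kappa\nabla u)=\mu\quad\mbox{in }\Omega,\qquad u=0\quad\mbox{on }\partial\Omega.
\end{equation}
After rescaling, we may take $|\Omega|=1$ and $\kappa\ge1$. The assumptions involve two numbers $K$ and $M$ with $0\le K\le d\le M$.
\begin{itemize}
\item[(A1)] $|\Omega|=1$, $\Omega\subset B(0,M)$, and every boundary point has an exterior ball of radius $1/M$.
\item[(A2)] $\kappa\in C^1(\overline\Omega)$, and $1\le\kappa\le M$ and $|\nabla\log\kappa|^2\le K$ in $\Omega$.
\end{itemize}
The exterior ball condition holds for every convex domain. Let $G$ be the Green's function of \eqref{problem}. By \cite{GruterWidman}, it is nonnegative and symmetric, it represents the $H_0^1(\Omega)$ solution for bounded sources, and $G(\cdot,y)\in W_0^{1,1}(\Omega)$. Moreover, $G(\cdot,y)$ is an $L^1$ limit of $H_0^1(\Omega)$ solutions whose sources are probability densities. The solution of \eqref{problem} is $u=\int G(\cdot,y)\dd\mu(y)$.

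We measure errors in the norm $\|v\|_{W^{1,1}}=\int_\Omega(|v|+|\nabla v|)\dd x$. Since $G(\cdot,y)\in W^{1,p}$ only for $p<\frac d{d-1}$, the exponent $p=1$ is the only one available in all dimensions. The solution is not small in this norm. For $\mu=\delta_y$, the flux through every sphere in $\Omega$ around $y$ equals one, so $\|u\|_{W^{1,1}}\ge\mathrm{dist}(y,\partial\Omega)/M$.

Our starting point is the singularity splitting deep Ritz method of Hu, Jin and Zhou \cite{HJZ}, which builds on \cite{Gjerde}. It subtracts an explicit singular function from $u$ and learns the remainder. For point sources, the problem for the remainder is shown to be well posed if $d\le3$ or if $\kappa$ is constant near the source \cite[Corollary 3.1]{HJZ}. The error bound assumes a bounded modified source and uses $\epsilon^{-Cd\log(d+1)}$ samples \cite[Theorem 5.2]{HJZ}. Additive decompositions are also used to learn Green's functions \cite{BIGreen}, and Chen, Du, Ren and Zhou \cite{ChenDuRenZhou} recently proved approximation rates for them in fixed dimension, including variable coefficients. Very weak formulations are another way to treat point sources \cite{Acosta}. On the negative side, the works \cite{GrohsVoigt,Feischl} limit the convergence order of algorithms whose data are NNs. We know of no earlier error analysis for \eqref{problem} with general measure data that is polynomial in $d$, and of no matching lower bound.

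\subsection{Contributions and organization}

We split off the singularity as a factor. With $\Phi$ the fundamental solution of $-\Delta$, $\chi$ a fixed boundary cutoff and $w$ an NN, the ansatz is
\[
G(x,y)\approx\chi(x)\,\Phi(x-y)\,w(x,y,|x-y|).
\]
We prove the following results.
\begin{itemize}
\item[(i)] A computable loss bounds the $W^{1,1}$ error for every measure $\mu$ and every $d\ge3$, with the constant $CM^3$ (Theorem \ref{thm:stab}).
\item[(ii)] If $\log\kappa$ and $\Omega$ are described by tanh networks of depth $L$ and size $S$, then one network of depth $L+3$ and size $(e^KMS/\epsilon)^{C(L)}$ solves \eqref{problem} to accuracy $\epsilon\|\mu\|$ for all $\mu$. For a given $\mu$, a number of training samples of the same form suffices (Theorem \ref{thm:main}).
\item[(iii)] The exponential dependence on $K$ is necessary for every method that accesses $\kappa$ through point evaluations, even after unlimited training (Theorem \ref{thm:lower}). No complexity theoretic conjecture is used.
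\item[(iv)] Consequently, for a point source in a ball, with polynomial bounds on contrast, smoothness and inverse accuracy, the optimal cost satisfies
\[
e^{cK}\le\mathrm{cost}\le d^{C}e^{CK}\qquad\mbox{for all }C\le K\le d
\]
(Corollary \ref{cor:sharp}). It is polynomial in $d$ if and only if $K=O(\log d)$.
\end{itemize}

Several ingredients are classical. Factoring out a point source singularity is standard for the eikonal equation \cite{Fomel}. We use the Liouville transform, which also appears in the Green's function solver \cite{KGNet}. It expresses $G/\Phi$ as a conditional gauge \cite{ChungZhao}, that is, as an average over Brownian bridges; see \cite{DCFZ,Beskos} for the corresponding formulas and estimators for transition densities. The passage from Monte Carlo sums to NNs follows the idea of \cite{GHJW,Beznea}. Lemma \ref{lem:level} is the level set argument of \cite{BoccardoGallouet} with the dependence on $d$ made explicit. The random subset argument in Lemma \ref{lem:blind} is adapted from work on inverting random functions with advice \cite{DTT}.

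Section \ref{sec:challenge} explains the difficulties in high dimension. Section \ref{sec:method} introduces the method, Section \ref{sec:error} contains its error analysis, and Section \ref{sec:lower} proves the lower bound. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $C(L)$ depends only on $L$. We write
\[
b=\nabla\log\kappa,\qquad \cA=\Delta+b\cdot\nabla,\qquad \varrho(x)=\mathrm{dist}(x,\R^d\setminus\Omega).
\]

\section{Challenges for Neural Network Solvers in High Dimension}\label{sec:challenge}

This section is motivational and is not used in the proofs. Take $\mu=\delta_y$.

One may first smooth the source and then apply a result such as \cite{Beznea}. The bounds there are polynomial in the maximum norm of the source. However, if $\Omega$ is the ball of unit volume, a probability density supported in a ball of half the radius already has maximum at least $2^d$.

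One may instead write $u=\kappa^{-1}\Phi(\cdot-y)+v$ as in \cite{HJZ}. The equation for $v$ has a source containing $\nabla\kappa\cdot\nabla\Phi$, which is of order $|x-y|^{1-d}$. Each further term of a parametrix gains one power of $|x-y|$, so about $d/2$ terms are needed in general before the remainder has finite energy.

Sampling is a further obstacle. For $\kappa\equiv1$ and a source at the center of a ball, at least a quarter of $\int u$ comes from the concentric ball of half the radius. A uniform sample falls there with probability $2^{-d}$.

These difficulties all come from the exponentially large range of $\Phi$. In polar coordinates around the source this range disappears. Let $\alpha(d)$ be the volume of the unit ball, so that $\Phi(x)=|x|^{2-d}/(d(d-2)\alpha(d))$. If $x=y+r\xi$ and $\mathrm{d}\xi$ is the uniform probability measure on the unit sphere, then
\begin{equation}\label{polar}
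\Phi(x-y)\dd x=\frac{r}{d-2}\dd r\dd\xi .
\end{equation}
This suggests learning the ratio $G/\Phi$ and sampling along rays.

\section{Multiplicative Singularity Splitting}\label{sec:method}

\subsection{Solution splitting}

Fix a layer width $\delta\in(0,M^{-4}]$ and a number $S\ge1$. Let $\chi\in C_c^2(\Omega)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $\{\varrho\ge\delta\}$, with first and second partial derivatives bounded by $S$. The unknown is a $C^2$ function $w(x,y,r)$ on $[-M,M]^{2d}\times[0,2M]$. We denote by $\|w\|_{C^k}$ the largest maximum norm on this box of a partial derivative of order at most $k$. Define
\begin{equation}\label{ansatz}
H_w(x,y)=\chi(x)\Phi(x-y)w(x,y,|x-y|),\qquad u_w=\int_\Omega H_w(\cdot,y)\dd\mu(y).
\end{equation}
The integral is a finite sum for point sources and a one-dimensional integral for sources on curves.

Fix $y\in\Omega$ and put $\Psi(x)=\chi(x)w(x,y,|x-y|)$. At $x=y+r\xi$ with $r>0$, we have
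\begin{equation}\label{residual}
\cA H_w=\frac{d-2}{r}\,\Phi\,\mathcal Rw,\qquad
\mathcal Rw:=\frac r{d-2}\cA\Psi-2\xi\cdot\nabla\Psi-(b\cdot\xi)\Psi .
\end{equation}
Here and below, $\cA$ acts pointwise in $x\ne y$. The gradient and Laplacian of $x\mapsto w(x,y,|x-y|)$ are
\[
\nabla_xw+\xi\,\partial_rw\qquad\mbox{and}\qquad
\Delta_xw+2\xi\cdot\nabla_x\partial_rw+\partial_r^2w+\tfrac{d-1}r\partial_rw .
\]
Hence $|\mathcal Rw|\le(MS)^C\|w\|_{C^2}$, so the residual $\mathcal Rw$ has no singularity. Integrating by parts outside a small ball around $y$ gives, in the sense of distributions,
\begin{equation}\label{distr}
-\nabla\cdot(\kappa\nabla H_w(\cdot,y))=\kappa(y)\chi(y)w(y,y,0)\,\delta_y-\kappa\,\cA H_w .
\end{equation}
With the weight $\omega=\min\{\varrho,1\}^{1/4}$, we therefore define, for $\mu\ne0$,
\begin{equation}\label{loss}
\ell(w;y)=\omega(y)\big|\kappa(y)\chi(y)w(y,y,0)-1\big|+\int_\Omega\omega\,|\cA H_w|\dd x,
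\qquad \cL(w)=\int_\Omega\ell(w;y)\frac{\mathrm d|\mu|(y)}{\|\mu\|}.
\end{equation}
This is a loss of residual type. It replaces the Ritz energy, which is not bounded below for a point source.

\subsection{Stability of the modified problem}

For $k>0$, let $T_kg=\min\{(g-k)_+,k\}$.

\begin{lemma}\label{lem:level}
Let $0\le g\in W^{1,1}_{\rm loc}(\R^d)$. Suppose that $T_kg\in H^1(\R^d)$ and $\|\nabla T_kg\|_{L^2}^2\le k$ for all $k>0$. Then every measurable set $E$ with $|E|\le1$ satisfies
\[
\int_Eg\le Cd\qquad\mbox{and}\qquad\int_E|\nabla g|\le Cd\Big(\int_Eg\Big)^{1/4}.
\]
\end{lemma}
\begin{proof}
The Sobolev inequality holds in the form $\|f\|_{L^{2d/(d-2)}}\le4\|\nabla f\|_{L^2}$, since the proof in \cite[Section 5.6.1]{Evans} gives the constant $\frac{2(d-1)}{d-2}$. Applied to $T_{k/2}g$, it yields $|\{g>k\}|\le(32/k)^{d/(d-2)}$. For $j\in\mathbb Z$, put $k_j=32\cdot2^j$, $E_j=E\cap\{k_j<g\le2k_j\}$ and $a_j=k_j|E_j|$. Then
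\[
a_j\le32\min\{2^j,2^{-2j/(d-2)}\}\le32\cdot2^{-2|j|/d}\qquad\mbox{and}\qquad a_j\le\int_Eg .
\]
Thus $\int_Eg\le2\sum_ja_j\le Cd$. By the Cauchy--Schwarz inequality, $\int_{E_j}|\nabla g|\le a_j^{1/2}\le a_j^{1/4}(\int_Eg)^{1/4}$. Since $\nabla g=0$ almost everywhere on $\{g=0\}$ and $\sum_ja_j^{1/4}\le Cd$, the second bound follows.
\end{proof}

\begin{theorem}\label{thm:stab}
Assume {\rm(A1)} and {\rm(A2)}. For all $w\in C^2$ and $y\in\Omega$,
\[
\|G(\cdot,y)\|_{W^{1,1}}\le CM^2\omega(y)\qquad\mbox{and}\qquad\|H_w(\cdot,y)-G(\cdot,y)\|_{W^{1,1}}\le CM^3\ell(w;y).
\]
Consequently, $\|u-u_w\|_{W^{1,1}}\le CM^3\|\mu\|\,\cL(w)$.
\end{theorem}
\begin{proof}
If $g\in H_0^1(\Omega)$ solves \eqref{problem} for a probability density, testing with $T_kg$ gives $\|\nabla T_kg\|_{L^2}^2\le k$. By lower semicontinuity, the zero extension of $G(\cdot,y)$ satisfies the hypothesis of Lemma \ref{lem:level}. Hence $\tau(y)=\int_\Omega G(x,y)\dd x$ satisfies $\tau\le C_0d$ for an absolute $C_0\ge1$, and
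\begin{equation}\label{Gtau}
\|G(\cdot,y)\|_{W^{1,1}}\le Cd\,\tau(y)^{1/4}.
\end{equation}

The function $\tau\in H_0^1(\Omega)$ solves $-\nabla\cdot(\kappa\nabla\tau)=1$. Let $B(z,1/M)$ be an exterior ball at a boundary point nearest to $y$. Put $s(x)=|x-z|-1/M$, $\lambda=2M^2$ and $h=2C_0d(1-e^{-\lambda s})$. Where $s\ge1/\lambda$, we have $h\ge\tau$. In $\Omega\cap\{s\le1/\lambda\}$,
\[
-\cA h\ge2C_0d\,\lambda e^{-\lambda s}\big(\lambda-(d-1)M-\sqrt K\big)\ge1,
\]
and so $-\nabla\cdot(\kappa\nabla h)\ge1$ there. Testing with $(\tau-h)_+$ shows that $\tau\le h$. As $s(y)\le\varrho(y)$, we obtain $\tau(y)\le CM^3\omega(y)^4$. Together with \eqref{Gtau}, this proves the first bound.

Let $H=H_w(\cdot,y)$ and $\nu=-\nabla\cdot(\kappa\nabla H)-\delta_y$. By \eqref{distr}, $\nu$ is a finite measure with compact support in $\Omega$, and $\int\omega\dd|\nu|\le M\ell(w;y)$. For $f\in C_c^\infty(\Omega)$, the solution $v=\int G(\cdot,x)f(x)\dd x$ belongs to $C^1(\Omega)$ by interior regularity. Since $H\in W^{1,1}$ has compact support, mollification justifies
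\[
\int_\Omega Hf=\int_\Omega\kappa\nabla H\cdot\nabla v=v(y)+\int_\Omega v\dd\nu .
\]
By the symmetry of $G$, this means that $H-G(\cdot,y)=\int G(\cdot,x)\dd\nu(x)$. The second bound now follows from the first. Integrating it against $|\mu|$ gives the last assertion.
\end{proof}

\subsection{Neural network discretization}

Let $\cN(L,Q)$ be the set of fully connected tanh networks with at most $L$ affine layers, in which all widths and the absolute values of all parameters are at most $Q$. The input dimension counts as a width.

Let $y$ have law $|\mu|/\|\mu\|$, let $\xi$ be uniform on the unit sphere, and let $r$ be uniform on $(0,2M)$, all independent. Polar coordinates and \eqref{residual} give $\cL(w)=\E F(w;y,\xi,r)$, where
\[
F(w;y,\xi,r)=\omega(y)\big|\kappa(y)\chi(y)w(y,y,0)-1\big|+2M\,\omega(y+r\xi)\,|\mathcal Rw| .
\]
The last term is zero if $y+r\xi\notin\Omega$. Given $N$ independent samples, the method minimizes
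\begin{equation}\label{emp}
\widehat\cL(w)=\frac1N\sum_{i=1}^NF(w;y_i,\xi_i,r_i)
\end{equation}
over a class of networks. Note that $0\le F(0;\cdot)\le1$ and
\begin{equation}\label{lip}
|F(w;\cdot)-F(\tilde w;\cdot)|+|\ell(w;y)-\ell(\tilde w;y)|\le(MS)^C\|w-\tilde w\|_{C^2}.
\end{equation}

As in \cite{GHJW,Beznea,Marwah}, a polynomial bound requires a concise description of the coefficient and the domain. We use the following assumption.
\begin{itemize}
\item[(A3)] There are a bounded function $\varphi\in C^5(\R^d)$ and a function $\zeta\in C^3(\R^d)$ whose partial derivatives of orders $1,\dots,5$ and $1,2,3$, respectively, are bounded by $S$. The coefficient $e^\varphi$ satisfies (A2), and $|\varphi-\log\kappa|+|\nabla\varphi-b|\le\delta$ in $\Omega$. Moreover, $\zeta\ge0$ on $\{x\in\R^d:\varrho(x)\le\delta\}$ and $\zeta\le-1$ on $\{\varrho\ge2\delta\}$.
\end{itemize}
For the results on NNs we shall also require $\varphi,\zeta\in\cN(L,S)$.

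\begin{example}\label{ex:data}
For any $\Omega$, mollifying $\one_{\{\varrho>\delta/2\}}$ and $-\one_{\{\varrho>3\delta/2\}}$ with a product kernel of width $\delta/(10\sqrt d)$ gives admissible $\chi$ and $\zeta$, with derivatives bounded by $(Cd/\delta)^3$.

Let $\sigma(t)=(1+e^{-t})^{-1}=\frac12(1+\tanh\frac t2)$. For a polytope $\Omega=\{l_1>0,\dots,l_J>0\}$, where the $l_i$ are affine and $|\nabla l_i|=1$, one can take the network with one hidden layer
\[
\zeta=-2+4\sum_{i=1}^J\sigma\big((1-l_i/\delta)\log(4J)\big).
\]

The coefficients $1+|x|^2$ and $e^{x_3}$ on $(-1,1)^d$, used in low dimension in \cite{HJZ}, have $K=4$ after rescaling, for every $d$. Their logarithms are smooth univariate functions of sums of smooth univariate functions. Univariate approximation \cite{DLM} therefore gives {\rm(A3)} for $d\ge5$, with $K=5$, $\varphi\in\cN(3,S)$ and $S$ polynomial in $d/\delta$.
\end{example}

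\section{Error analysis}\label{sec:error}

In this section we assume (A1)--(A3) and put
\[
P=e^KMS/\delta,\qquad D=\sqrt d\,S,\qquad V=\tfrac12\Delta\varphi+\tfrac14|\nabla\varphi|^2 .
\]
Then $|\nabla\varphi|\le D$ and $|V|\le D^2$ on $\R^d$. In Sections \ref{ssec:pen} and \ref{ssec:approx} we suppose that $\kappa=e^\varphi$ in $\Omega$. This restriction is removed in the proof of Theorem \ref{thm:main}. All bounds are uniform in the pole $y\in\Omega$.

\subsection{Error estimate for the boundary penalization}\label{ssec:pen}

We replace the Dirichlet condition by the absorbing potential $W=\Lambda\sigma(\Lambda\zeta)$, where $\Lambda\ge16D^2$. It satisfies
\begin{equation}\label{W}
W\ge\Lambda/2\ \mbox{ on }\{\varrho\le\delta\},\qquad W\le1/\Lambda\ \mbox{ on }\{\varrho\ge2\delta\},\qquad|\nabla\varphi|^2\le K+W\ \mbox{ on }\R^d .
\end{equation}
Let $U=V+W$ and $X_t=y+\sqrt2B_t$, where $B$ is a standard Brownian motion. We abbreviate $\int_0^tW(X_s)\dd s$ by $\int_0^tW$, and similarly for other functions. Define
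\[
Z_t=\exp\Big(\frac1{\sqrt2}\int_0^t\nabla\varphi(X_s)\cdot\mathrm dB_s-\frac14\int_0^t|\nabla\varphi|^2\Big),\qquad Y_t=Z_te^{-\int_0^tW}.
\]
By Girsanov's theorem \cite{KS}, $Z_t$ is the density up to time $t$ of a law $\PP^\varphi$ under which $X$ has drift $\nabla\varphi$. It\^o's formula for $\varphi(X_t)$ gives
\begin{equation}\label{ito}
e^{-\int_0^tU}=e^{(\varphi(y)-\varphi(X_t))/2}\,Y_t .
\end{equation}

\begin{lemma}\label{lem:Y}
For all $t\ge0$, we have $\E Y_t^2\le e^{Kt/2}$ and $\E Y_t\le e^{-d(t-1)_+/4}$.
\end{lemma}
\begin{proof}
The process $Z_t^2\exp(-\frac12\int_0^t|\nabla\varphi|^2)$ is an exponential martingale. By \eqref{W}, it follows that $\E[Z_t^2e^{-\int_0^tW}]\le e^{Kt/2}$, which implies the first bound.

The density of $X_s$ is at most $(4\pi s)^{-d/2}$, and $|\Omega|=1$. For every starting point in $\R^d$, Jensen's inequality therefore gives
\[
\E e^{-\int_0^{1/2}W}\le4\int_{1/4}^{1/2}\E e^{-W(X_s)/4}\dd s\le e^{-\Lambda/8}+\pi^{-d/2}\le e^{-d/2}.
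\]
By the Markov property, $\E e^{-\int_0^tW}\le e^{-d\lfloor2t\rfloor/2}$. The Cauchy--Schwarz inequality and $K\le d$ yield $\E Y_t\le e^{Kt/4-d\lfloor2t\rfloor/4}\le e^{-d(t-1)/4}$. Finally, $\E Y_t\le\E Z_t=1$.
\end{proof}

Let $p_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$, and define
\begin{equation}\label{psig}
\psi(x)=\int_0^\infty p_t(x-y)\,\E\big[e^{-\int_0^tU}\,\big|\,X_t=x\big]\dd t,\qquad g(x)=e^{-(\varphi(x)+\varphi(y))/2}\psi(x).
\end{equation}
By \eqref{ito}, Lemma \ref{lem:Y} and the boundedness of $\varphi$, the quantity $\E e^{-\int_0^tU}$ decays exponentially. Thus $\psi\in L^1(\R^d)$. It\^o's formula for $f(X_t)e^{-\int_0^tU}$, $f\in C_c^\infty(\R^d)$, shows that $(-\Delta+U)\psi=\delta_y$. Hence $\psi\in W^{1,1}_{\rm loc}$, $\psi$ is $C^2$ away from $y$, and a direct computation gives
\begin{equation}\label{eqg}
\cA g=Wg\quad\mbox{in }\Omega\setminus\{y\}.
\end{equation}

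\begin{proposition}\label{prop:pen}
For $\Lambda=P^C$ with $C$ large enough, $\int_\Omega\omega|\cA(\chi g)|\dd x\le C\delta^{1/4}$.
\end{proposition}
\begin{proof}
By \eqref{ito}, $\int fg=\int_0^\infty\E[f(X_t)e^{-\varphi(X_t)}Y_t]\dd t$ for $f\ge0$. Since $\varphi\ge0$ in $\Omega$,
\[
\int_\Omega g\le\int_0^\infty\E Y_t\dd t\le3,\qquad\int_\Omega Wg\le\E^\varphi\int_0^\infty W(X_t)e^{-\int_0^tW}\dd t\le1 .
\]
By \eqref{eqg}, $\cA(\chi g)=\chi Wg+2\nabla\chi\cdot\nabla g+g\cA\chi$. Splitting $\Omega$ at $\varrho=2\delta$ and using \eqref{W}, we get
\[
\int_\Omega\omega\chi Wg\le(2\delta)^{1/4}+3/\Lambda .
\]
The other two terms vanish outside $E=\{x\in\Omega:\varrho(x)\le\delta\}$, and $\int_Eg\le2/\Lambda$.

It remains to estimate $\int_E|\nabla g|$. In $\Omega$ we have $\psi\le Mg$ and $|\nabla g|\le|\nabla\psi|+Dg$. Since $U\ge0$ outside $\Omega$, we have $-\Delta\psi\le\delta_y+D^2\one_\Omega\psi$. The right-hand side has mass at most $m_0=1+3MD^2$. Let $\tilde\psi$ be a mollification of $\psi/m_0$. Testing the mollified inequality with $T_k\tilde\psi$ gives $\|\nabla T_k\tilde\psi\|_{L^2}^2\le k$. Passing to the limit, we may apply Lemma \ref{lem:level} to $\psi/m_0$, and obtain
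\[
\int_E|\nabla\psi|\le Cd\,m_0(2M/\Lambda)^{1/4}.
\]
Altogether, $\int_\Omega\omega|\cA(\chi g)|\le(2\delta)^{1/4}+(MS)^C\Lambda^{-1/4}$, with $C$ independent of $\Lambda$.
\end{proof}

We fix such a $\Lambda$. Then $U$ and its partial derivatives up to order three are bounded by $P^C$.

\subsection{Approximation error analysis}\label{ssec:approx}

Let $\beta$ be a standard $d$-dimensional Brownian bridge on $[0,1]$, and let $\|\beta\|$ be its H\"older seminorm of exponent $\frac14$. It dominates $\max_s|\beta_s|$, and its $L^{40}$ norm is at most $C\sqrt d$. Let $\gamma$ be an independent Gamma variable with shape $\frac d2-1$ and unit scale. Define
\begin{equation}\label{J}
J(x,y,r)=-\frac{\varphi(x)+\varphi(y)}2-\frac{r^2}{4\gamma}\int_0^1U\Big(y+s(x-y)+\frac{r\beta_s}{\sqrt{2\gamma}}\Big)\dd s,
\qquad j(x)=J(x,y,|x-y|).
\end{equation}
For $r=|x-y|$, the substitution $t=r^2/(4\gamma)$ turns $p_t(x-y)\dd t$ into $\Phi(x-y)$ times the law of $\gamma$. Hence \eqref{psig} becomes
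\begin{equation}\label{ratio}
g(x)=\Phi(x-y)\,\E e^{j(x)} .
\end{equation}
The law of $(\gamma,\beta)$ does not depend on $x$ or $y$. This is why a single network can serve all sources.

The same substitution shows that every nonnegative measurable $f$ satisfies
\begin{equation}\label{change}
\int_{\R^d}\Phi(x-y)\,\E f(x,\gamma,\beta)\dd x=\int_0^\infty\E f(X_t,\gamma^t,\beta^t)\dd t,
\end{equation}
where
\[
\gamma^t=\frac{|X_t-y|^2}{4t},\qquad\beta^t_s=\frac{X_{st}-y-s(X_t-y)}{\sqrt{2t}} .
\]
By \eqref{ito}, the function $e^j$ on the left of \eqref{change} corresponds to $e^{-\varphi(X_t)}Y_t$ on the right. Derivatives of $j$ will be controlled by the weight
\[
\Theta=(1+t)^2(1+t^{-1/2})(1+\|\beta\|)^2(1+\gamma^{-1}),\qquad t=|x-y|^2/(4\gamma).
\]
We write $\Theta_t$ for its value at $(X_t,\gamma^t,\beta^t)$.

\begin{lemma}\label{lem:theta}
For all $t>0$, $\|\Theta_t\|_{L^{5/4}(\PP^\varphi)}\le CD^4(1+t)^4(1+t^{-1/2})$.
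\end{lemma}
\begin{proof}
Under $\PP^\varphi$, the drift of $X$ is bounded by $D$. So $\beta^t$ is a standard bridge plus a function with Lipschitz constant at most $D\sqrt{2t}$. It follows that $(1+\|\beta^t\|)^2$ has $L^{20}(\PP^\varphi)$ norm at most $CD^2(1+t)$.

Let $h=\min\{t,D^{-2}\}$. For every starting point $z$, we have $\|Z_h\|_{L^{21}}\le C$, and H\"older's inequality gives
\[
\E_z^\varphi|X_h-y|^{-8/3}\le C\big(\E|z+\sqrt2B_h-y|^{-14/5}\big)^{20/21}\le Ch^{-4/3}.
\]
In the last step we kept only three coordinates and used $\frac{14}5<3$. The Markov property at time $t-h$ now gives $\|1/\gamma^t\|_{L^{4/3}(\PP^\varphi)}\le Ct/h\le CD^2(1+t)$. Since $\frac1{20}+\frac34=\frac45$, H\"older's inequality completes the proof.
\end{proof}

Next we replace $e^J$ by a random function with bounded derivatives. For $R\ge1$, let
\[
f_R(z)=R\,\sigma(z-\log R),\qquad\cB=\{\gamma<1/R\}\cup\{\|\beta\|>R\},\qquad\overline w=\E[\one_{\cB^c}f_R(J)].
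\]
Up to affine maps, $f_R$ is a single tanh neuron.

\begin{proposition}\label{prop:trunc}
For $R=P^C$ with $C$ large enough, $\sup_{y\in\Omega}\ell(\overline w;y)\le C\delta^{1/4}$.
\end{proposition}
\begin{proof}
For $t=r^2/(4\gamma)$, we have $\partial_rt=(t/\gamma)^{1/2}$, $\partial_r^2t=1/(2\gamma)$ and $1/r=(4t\gamma)^{-1/2}$. Put $\Xi=(1+t)(1+\|\beta\|)(1+\gamma^{-1})^{1/2}$. Differentiating \eqref{J} gives
\[
|\nabla j|\le P^C\Xi,\qquad|\Delta j|\le P^C(\Xi^2+\Xi/r).
\]
Both $\Xi^2$ and $\Xi/r$ are at most $\Theta$. Since $\Delta\Phi=0$ and $|\nabla\Phi|\le d\,\Phi/r$ away from the pole, every $f\in C^2(\R)$ satisfies
\begin{equation}\label{pointwise}
|\cA(\chi\Phi f(j))|\le P^C\,\Phi\,\Theta\max_{0\le k\le2}|f^{(k)}(j)|\quad\mbox{in }\Omega\setminus\{y\}.
\end{equation}

We apply this to $f(z)=e^z-\one_{\cB^c}f_R(z)$. Since $e^z-f_R(z)=e^z\sigma(z-\log R)$ and $|\sigma'|,|\sigma''|\le\sigma$,
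\[
\max_{0\le k\le2}|f^{(k)}(z)|\le4e^z\big(\one_\cB+\min\{1,e^z/R\}\big).
\]
Moreover, $\cB\subset\{\Theta>R\}$, and $e^{-\varphi(X_t)}Y_t\le Y_t$ when $X_t\in\Omega$. By \eqref{change},
\begin{equation}\label{I}
I:=\E\int_\Omega|\cA(\chi\Phi f(j))|\dd x\le P^C\int_0^\infty\E^\varphi[\Theta_t\Gamma_t]\dd t,
\end{equation}
where
\[
\Gamma_t=e^{-\int_0^tW}\big(\one_{\{\Theta_t>R\}}+\min\{1,Y_t/R\}\big)\in[0,2].
\]
Each of the two summands of $\Gamma_t$ has $\PP^\varphi$-expectation at most $\E Y_t$. These expectations are also at most $\E^\varphi\Theta_t/R$ and $\E Y_t^2/R$, respectively. Using $\min\{a_1,a_2\}\le a_1^{3/4}a_2^{1/4}$, Lemma \ref{lem:Y}, $\Theta_t\ge1$ and $K\le d$, we obtain
\[
\E^\varphi\Gamma_t\le R^{-1/4}(\E Y_t)^{3/4}\big[(\E^\varphi\Theta_t)^{1/4}+e^{Kt/8}\big]
\le2R^{-1/4}e^{K/8}(\E^\varphi\Theta_t)^{1/4}e^{-d(t-1)_+/16}.
\]
This is the only step at which a factor exponential in $K$ arises. H\"older's inequality with exponents $\frac54$ and $5$, followed by Lemma \ref{lem:theta}, gives
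\[
I\le P^CR^{-1/20}\int_0^\infty\|\Theta_t\|_{L^{5/4}(\PP^\varphi)}^{21/20}\,e^{-d(t-1)_+/80}\dd t\le P^CR^{-1/20}.
\]

By \eqref{ratio}, $\chi g-H_{\overline w}=\E[\chi\Phi f(j)]$. Testing against functions in $C_c^\infty(\Omega\setminus\{y\})$ and using Fubini's theorem, we may interchange $\cA$ and $\E$. Hence $\int_\Omega|\cA(\chi g-H_{\overline w})|\le I$. By Proposition \ref{prop:pen}, the integral in $\ell(\overline w;y)$ is at most $C\delta^{1/4}+P^CR^{-1/20}$.

For the remaining term, note that
\[
\kappa(y)\overline w(y,y,0)=\frac{1-\PP(\cB)}{1+(\kappa(y)R)^{-1}}\in[0,1],\qquad\PP(\cB)\le C\sqrt d\,R^{-1/2}.
\]
Since $\omega(y)\le\delta^{1/4}$ whenever $\chi(y)\ne1$, this term is at most $\delta^{1/4}+C\sqrt d\,R^{-1/2}$. None of the constants above depends on $R$, so the assertion follows.
\end{proof}

We fix such an $R$. The next two lemmas are standard, and we record them with the polynomial constants that we need.

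\begin{lemma}\label{lem:ulln}
Let $f(a)$ be a random function on a box in $[-Q,Q]^k$, where $k\le Q$ and $Q\ge2$. Suppose that $|f|\le Q$ and that $f$ is $Q$-Lipschitz for the maximum norm. Then independent copies $f_1,\dots,f_n$ satisfy $\E\sup_a|\frac1n\sum_if_i(a)-\E f(a)|\le Q^Cn^{-1/3}$.
\end{lemma}
\begin{proof}
The box has a $\frac1n$-net with at most $(3Qn)^k$ points. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables bound the expectation by $2Q/n+CQ(k\log(6Qn)/n)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:nn}
Let $Q\ge2$, and take all $C^2$ norms over inputs of maximum norm at most $Q$.
\begin{itemize}
\item[(a)] A network in $\cN(L,Q)$ has $C^2$ norm at most $Q^{C(L)}$. For a fixed architecture, the map from its parameters to $C^2$ is $Q^{C(L)}$-Lipschitz.
\item[(b)] Consider a network with the same bounds on depth, widths and parameters, in which each neuron applies $\tanh t$, $t$ or $t^2$. For $\eta\in(0,1)$, it is within $\eta$ in $C^2$ of an explicit element of $\cN(L,(Q/\eta)^{C(L)})$.
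\end{itemize}
\end{lemma}
\begin{proof}
By induction over the layers, the input of every neuron is bounded by $Q^{C(L)}$. The same holds for its partial derivatives of order at most three in the inputs and parameters. This applies to both kinds of networks, and it proves (a). For (b), as in \cite{DLM}, replace $t$ and $t^2$ by
\[
\frac{\tanh(ht)}h\qquad\mbox{and}\qquad\frac{\tanh(1+ht)-2\tanh1+\tanh(1-ht)}{h^2\tanh''(1)} .
\]
By Taylor's theorem, the errors and their first two derivatives are at most $Ch^2(1+|t|)^4$. Another induction bounds the total $C^2$ error by $Q^{C(L)}h$, once $h\le Q^{-C(L)}$. The widths at most double, and the new parameters are at most $CQ^2h^{-2}$.
\end{proof}

Let $(\gamma_i,\beta^i)$, $i=1,\dots,n$, be independent copies of $(\gamma,\beta)$, with corresponding events $\cB_i$. Define
\begin{equation}\label{wn}
w_n(x,y,r)=\frac1n\sum_{i=1}^n\one_{\cB_i^c}\,f_R\bigg(-\frac{\varphi(x)+\varphi(y)}2-\frac{r^2}{4\gamma_in}\sum_{k=1}^nU\Big(y+\frac kn(x-y)+\frac{r\beta^i_{k/n}}{\sqrt{2\gamma_i}}\Big)\bigg).
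\end{equation}

\begin{proposition}\label{prop:net}
For $n=\lceil P^C\rceil$ with $C$ large enough, $\E\sup_y\ell(w_n;y)\le C\delta^{1/4}$. If $\varphi,\zeta\in\cN(L,S)$, then the same bound holds for an explicit random network $w^*\in\cN(L+3,P^{C(L)})$.
\end{proposition}
\begin{proof}
The random function $\one_{\cB^c}f_R(J)$ has $C^3$ norm at most $P^C$. We apply Lemma \ref{lem:ulln} to each of its partial derivatives of order at most two. The average of $n$ copies then has expected $C^2$ distance at most $P^Cn^{-1/3}$ from $\overline w$.

On $\cB^c$, the integrand in \eqref{J} and its derivatives of order at most two in $(x,y,r)$ are $\frac14$-H\"older in $s$, with constant $P^C$. Passing to Riemann sums therefore costs at most $P^Cn^{-1/4}$ in $C^2$. Thus $\E\|w_n-\overline w\|_{C^2}\le P^Cn^{-1/4}$, and the first assertion follows from \eqref{lip} and Proposition \ref{prop:trunc}.

For the second assertion, replace $V$ in \eqref{wn} by
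\[
V_h(z)=\sum_{i=1}^d\bigg[\frac{\varphi(z+he_i)-2\varphi(z)+\varphi(z-he_i)}{2h^2}+\Big(\frac{\varphi(z+he_i)-\varphi(z)}{2h}\Big)^2\bigg].
\]
The function $V-V_h$ and its partial derivatives up to order two are at most $CD^2h$. So $w_n$ changes by at most $P^Ch$ in $C^2$, and we take $h=P^{-C}$ with $C$ large.

The resulting function is a network of the kind in Lemma \ref{lem:nn}(b), with widths and parameters at most $P^C$. Its first $L-1$ hidden layers evaluate $\varphi$ and $\zeta$ at affine functions of $(x,y,r)$. The next layer forms $r^2$, $W$ and the squares in $V_h$. One more layer multiplies by $r^2$, using $4a_1a_2=(a_1+a_2)^2-(a_1-a_2)^2$. The last hidden layer applies $f_R$. Lemma \ref{lem:nn}(b) with $\eta=P^{-C}$ and \eqref{lip} complete the proof.
\end{proof}

\subsection{Generalization error analysis}

We can now bound the total error. Recall that $u_w$ is defined in \eqref{ansatz}.

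\begin{theorem}\label{thm:main}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\epsilon\in(0,1)$, assume {\rm(A1)--(A3)} with $\delta=c_0\epsilon^4M^{-12}$, and put $P_\epsilon=e^KMS/\epsilon$.
\begin{itemize}
\item[(i)] For some $n\le P_\epsilon^C$, the random function \eqref{wn} satisfies
\[
\E\sup_{\|\mu\|\le1}\|u-u_{w_n}\|_{W^{1,1}}\le\epsilon .
\]
The numbers $\Lambda,R,n$ depend only on $K,M,S,\epsilon$. One evaluation of $w_n$ uses $\varphi$, $\nabla\varphi$ and $\Delta\varphi$ at no more than $n^2+2$ points.
\item[(ii)] If $\varphi,\zeta\in\cN(L,S)$, the same bound holds for the explicit random network $w^*\in\cN(L+3,Q)$, where $Q=P_\epsilon^{C(L)}$. In particular, there is one network $w\in\cN(L+3,Q)$ such that
\[
\|u-u_w\|_{W^{1,1}}\le\epsilon\|\mu\|\qquad\mbox{for all finite signed measures }\mu .
\]
\item[(iii)] In the setting of {\rm(ii)}, fix $\mu\neq 0$, and form \eqref{emp} from $N\ge P_\epsilon^{C(L)}$ samples that are independent of $w^*$. Every measurably chosen $\widehat w\in\cN(L+3,Q)$ with $\widehat\cL(\widehat w)\le\widehat\cL(w^*)$ satisfies
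\[
\E\|u-u_{\widehat w}\|_{W^{1,1}}\le2\epsilon\|\mu\| .
\]
This applies in particular to minimizers of $\widehat\cL$.
\end{itemize}
\end{theorem}
\begin{proof}
Note that $P\le P_\epsilon^C$. Let $\tilde\ell$ be the loss \eqref{loss} for the coefficient $e^\varphi$. Theorem \ref{thm:stab} for $e^\varphi$ gives $\|\nabla H_w(\cdot,y)\|_{L^1}\le CM^3(1+\tilde\ell(w;y))$. By (A3) and $\delta\le M^{-4}$,
\[
\ell(w;y)\le C\tilde\ell(w;y)+C\delta+\delta\|\nabla H_w(\cdot,y)\|_{L^1}\le C\tilde\ell(w;y)+C\delta^{1/4}.
\]
Hence Proposition \ref{prop:net} also holds for $\kappa$. By Theorem \ref{thm:stab}, the expected errors in (i) and (ii) are at most $CM^3\delta^{1/4}=Cc_0^{1/4}\epsilon$. This proves (i) and (ii) for small $c_0$.

After padding with zeros, $\cN(L+3,Q)$ consists of at most $L+3$ architectures, each with at most $Q^{C(L)}$ parameters. By \eqref{lip} and Lemma \ref{lem:nn}(a), the function $F$ is bounded and Lipschitz in the parameters, with constants $Q^{C(L)}$. Lemma \ref{lem:ulln} gives
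\[
\E\sup_{w\in\cN(L+3,Q)}|\cL(w)-\widehat\cL(w)|\le Q^{C(L)}N^{-1/3}.
\]
Since $\E\widehat\cL(w^*)=\E\cL(w^*)\le C\delta^{1/4}$, we obtain $\E\cL(\widehat w)\le C\delta^{1/4}+Q^{C(L)}N^{-1/3}$. Theorem \ref{thm:stab} now gives (iii).
\end{proof}

\begin{remark}
Part {\rm(iii)} does not require a global minimizer. The network $w^*$ is assembled from the data networks and random numbers, without knowledge of $u$. Any training run in $\cN(L+3,Q)$ that starts at $w^*$ and does not increase $\widehat\cL$ retains the error bound.
\end{remark}

\section{Sharpness of the complexity bound}\label{sec:lower}

In this section $\Omega$ is the ball of unit volume centered at the origin, and $\mu=\delta_0$. Apart from $d,K,\kappa,b,\cA$ and $G$, the notation is independent of the previous sections.

An \emph{$(s,q)$-scheme} has two phases. In the training phase it has unrestricted access to $\kappa$ and stores a string $\mathfrak a\in\{0,1\}^s$. In the evaluation phase it receives $\mathfrak a$ and a point $x\in\Omega$, makes at most $q$ adaptive queries, and returns $\widehat u(x)$. A query returns $\kappa$ and all its available derivatives at a chosen point of $\R^d$. Both phases may use a common random seed. All maps are measurable, and computation is free. A trained NN with weights of finite precision is such a scheme. It remains one if it calls $\kappa$ as a subnetwork or is combined with explicit singular functions.

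\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for $C\le K\le d$. There is a finite family of coefficients $\kappa\in C^\infty(\R^d)$ with
\[
1\le\kappa\le CK^2,\qquad|\nabla\log\kappa|^2\le K,\qquad|\partial^\alpha\log\kappa|\le CK^{5/2}\quad(1\le|\alpha|\le5),
\]
such that every $(s,q)$-scheme with $\E\|\widehat u-G(\cdot,0)\|_{L^1(\Omega)}\le cK^{-2}$ for all members of the family has $s+q\ge e^{cK}$.
\end{theorem}

The idea is as follows. In high dimension the diffusion generated by $\cA$ moves steadily outward, so its radius acts as a clock. A conductivity of contrast $CK^2$ confines it to one of $e^{cK}$ tubes. Each tube leads it to a hidden random label, and then the noise erases most of the information about which tube was used. To evaluate $G$, a scheme has to recognize these labels without knowing in which tube to look.

\subsection{Construction of the coefficients}

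Fix $t_0=10^{-4}$ and $\eta=10^{-5}$. We shall choose large absolute constants $C_1,C_2,k$, and then a small absolute constant $c_1$. Put $m=\lfloor c_1K\rfloor$ and $n=d-2m\ge0.9d$. Since $K\ge C$, we may assume that $m$ and $d$ are large in terms of all these constants. Write
\[
x=(p,x'),\qquad p=(p_1,p_2)\in\R^m\times\R^m,\qquad x'\in\R^n,\qquad r=|x'|,
\]
and set
\[
\lambda=\frac{\sqrt d}{100},\qquad\rho=\frac{\eta\sqrt m}5,\qquad\beta=\frac{C_1\sqrt m}\eta,\qquad A=C_2\beta^2,\qquad N=4^{\lfloor m/64\rfloor}\le e^{m/32}.
\]
For small $c_1$ we have $\rho\le2\sqrt m\le\lambda$.

There is a multiplicative subgroup $\cC\subset\{\pm1\}^m$ with $N$ elements, any two of which are at distance at least $\sqrt m$. Indeed, a random linear map from $\mathbb F_2^{\log_2N}$ to $\mathbb F_2^m$ sends a given nonzero vector to a word of weight below $m/4$ with probability at most $e^{-m/8}$, and $Ne^{-m/8}<1$.

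Let $\vartheta$ be a smooth nondecreasing function with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=1$ on $[1,\infty)$. Define
\[
h(t)=\int_{-\infty}^te^z\vartheta(z)\dd z,\qquad\Psi(t)=\int_0^t(1-\vartheta(z-1))\dd z .
\]
Then $0\le h'\le h''$, $h'\le e^t\le h+3$, and $|h^{(i)}|\le C(h+1)$ for $i\le5$. Also $\Psi(t)=t$ on $[0,1]$, $\Psi(t)\ge t/2$ on $[0,2]$, and $\Psi$ is constant on $[2,\infty)$.

Given labels $v=(v_\theta)_{\theta\in\cC}$ with $v_\theta\in\{\pm1\}^m$, define the center lines and distances
\[
c_\theta(r)=\big(\eta\,\vartheta(r/\lambda-1)\,\theta,\ \vartheta(r/\lambda-4)\,v_\theta\big),\qquad D_\theta(x)=|p-c_\theta(r)| .
\]
The \emph{tubes} are the sets $\{D_\theta\le2\rho\}$. They are disjoint in $\{r\ge2\lambda\}$, because $\eta|\theta-\theta'|\ge5\rho$ for $\theta\ne\theta'$. The coefficient $\kappa=\kappa_v$ is given by
\begin{equation}\label{kappa}
\sqrt\kappa=1+A\Psi(f/A),\qquad f=\frac1N\Big[h\big(\beta(r-5\lambda)\big)+\sum_{\theta\in\cC}h\big(\beta(2\rho-D_\theta)\big)\Big].
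\end{equation}

\begin{lemma}\label{lem:kappa}
The coefficient \eqref{kappa} is smooth and has the following properties.
\begin{itemize}
\item[(a)] It satisfies the bounds in Theorem \ref{thm:lower}. Moreover, $|b|\le24\beta$, and $b=0$ for $r\ge5\lambda+\rho$.
\item[(b)] $\kappa(0)^{-1/2}\le1/A$, and $\cA\kappa^{-1/2}\le C\beta^2/A$ on $\R^d$, with $C$ independent of $C_2$.
\item[(c)] The answer to a query at $x$ depends on at most one label $v_\theta$, whose index is determined by $x$.
\end{itemize}
\end{lemma}
\begin{proof}
If $C_1\ge5$, then $h(\beta\rho)\ge e^m-3>2AN$. Hence, on $\{f\le2A\}$, we have $r<5\lambda+\rho$ and $D_\theta>\rho$ for all $\theta$. On the open set $\{f>2A\}$, which contains the origin, $\sqrt\kappa$ is a constant in $[A,1+2A]$. Since $c_\theta=0$ for $r\le\lambda$, it follows that $\kappa$ is smooth. The following computations take place on $\{f\le2A\}$.

We have $|c_\theta^{(i)}|\le C\sqrt m\,\lambda^{-i}\le1$ for $1\le i\le5$, if $c_1$ is small. Thus $1\le|\nabla D_\theta|\le2$ and $|\nabla f|\le2\beta(f+6)$. As $\sqrt\kappa\ge1+f/2$, we get $|b|\le24\beta$, which is at most $\sqrt K$ for small $c_1$. The partial derivatives of $D_\theta$ of orders $1,\dots,5$ are bounded by $C$, so $|\partial^\alpha f|\le C\beta^{|\alpha|}(f+1)$. The chain rule gives $|\partial^\alpha\log\kappa|\le C\beta^{|\alpha|}$. Also $\kappa\le(1+2A)^2\le CK^2$. This proves (a).

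Since $c_\theta'=0$ for $r\le\lambda$,
\[
\Delta D_\theta\le\frac{2m-1+|c_\theta'|^2}{\rho}+|c_\theta''|+\frac n\lambda|c_\theta'|\le\frac{C\sqrt m}\eta\le\beta,
\]
if $C_1$ is large. Therefore
\[
\Delta\big[h(\beta(2\rho-D_\theta))\big]=\beta^2h''|\nabla D_\theta|^2-\beta h'\Delta D_\theta\ge0 .
\]
The radial term in $f$ is also subharmonic, so $\Delta f\ge0$. It follows that
\[
\Delta\sqrt\kappa\ge A^{-1}\Psi''(f/A)|\nabla f|^2\ge-C\beta^2A\,\one_{\{A\le f\le2A\}} .
\]
We have $\kappa\ge A^2$ where $f\ge A$. The identity $\cA\kappa^{-1/2}=-\kappa^{-1}\Delta\sqrt\kappa$ now gives (b).

If $r<4\lambda$, then $\kappa$ does not depend on $v$ near $x$. If $r\ge4\lambda$, the term with index $\theta$ vanishes near $x$ unless $|p_1-\eta\theta|\le2\rho$. This holds for at most one $\theta$, which proves (c).
\end{proof}

\subsection{Comparison with a Gaussian mixture}

From now on the labels are independent and uniform. Given $v$, let
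\[
\mathrm dX_u=b(X_u)\dd u+\sqrt2\dd B_u,\qquad X_0=0 .
\]
Let $\tau_4$ and $\tau_5$ be the first times at which $r=4\lambda$ and $r=5\lambda$, and let $\tau_\Omega$ be the exit time from $\Omega$. Since $\cA=\kappa^{-1}\nabla\cdot\kappa\nabla$, Dynkin's formula gives, for Borel sets $F$,
\begin{equation}\label{occupation}
\int_{F\cap\Omega}\kappa\,G(\cdot,0)\dd x=\E\Big[\int_0^{\tau_\Omega}\one_F(X_u)\dd u\,\Big|\,v\Big].
\end{equation}
Let $t$ be independent and uniform on $[t_0,2t_0]$, and put $\xi=X_{\tau_5+t}$.

We compare $(v,\xi)$ with a reference model $\QQ$, in which
\begin{equation}\label{reference}
\xi=(0,v_I,z)+\sqrt{2t}\,g .
\end{equation}
Here $v,I,z,t,g$ are independent, $v$ and $t$ are as above, $I$ is uniform on $\cC$, $z$ is uniform on the sphere of radius $5\lambda$ in $\R^n$, and $g$ is standard Gaussian in $\R^d$. Let $\nu$ denote both the law and the density of $\xi$ under $\QQ$. We write $\mathrm{KL}$ for relative entropy.

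\begin{lemma}\label{lem:KL}
For every $v$, $\int_\Omega\kappa G(\cdot,0)\dd x\le1$. There is an event $\cG$ such that $\PP(\cG)\ge0.9$, $\PP(\tau_\Omega\le\tau_5+2t_0\mid\cG)\le0.04$, and the laws of $(v,\xi)$ satisfy
\[
\mathrm{KL}\big(\PP(\,\cdot\mid\cG)\,\big\|\,\QQ\big)\le\log2+3\eta^2m/t_0 .
\]
\end{lemma}
\begin{proof}
The radius of $\Omega$ lies between $(d/(2\pi e))^{1/2}>0.24\sqrt d$ and $(d/(2\pi))^{1/2}<0.4\sqrt d$. Since $|b|\le\sqrt d$, we have $\cA|x|^2\ge d$ in $\Omega$. Hence $\E[\tau_\Omega\mid v]\le1$, and \eqref{occupation} gives the first assertion.

\emph{Step 1: the radial motion.} On functions of $r$, the generator is $\partial_r^2+(a/r)\partial_r$, where $a=n-1+b\cdot(0,x')$. Since $b=0$ for $r\ge6\lambda$, we have $a\ge d/2$. Thus $\cA r^2\ge d$ and $\E[\tau_5\mid v]\le1$.

Put $r_*=5\lambda+\rho$. For $k+1\le d/4$,
\[
\cA(r_*/r)^k=\frac{k(k+1-a)}{r^2}(r_*/r)^k\le-k\one_{\{r\le r_*\}} .
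\]
By optional stopping, the probability of returning to $r=2\lambda$ after $\tau_4$ is at most $2^{-k}$. Likewise, given the past up to $\tau_5$, the expected time spent afterwards in $\{r\le r_*\}$ is at most $k^{-1}(1+\rho/(5\lambda))^k$. Choose $k\ge1152\,C_1^2\eta^{-4}$, and then $c_1$ so small that this time is at most $2/k$. Lemma \ref{lem:kappa}(a) gives
\begin{equation}\label{drift}
\E\Big[\int_{\tau_5}^\infty|b(X_u)|^2\dd u\,\Big|\,v,\mathcal F_{\tau_5}\Big]\le\frac{2(24\beta)^2}k\le\eta^2m .
\end{equation}

\emph{Step 2: confinement.} Where $f=0$, we have $\kappa=1$. Apply Dynkin's formula to $\kappa^{-1/2}$, stopped at $\tau_5$ or on reaching $\{f=0\}$. By Lemma \ref{lem:kappa}(b), the probability of reaching $\{f=0\}$ by time $\tau_5$ is at most $(1+C\beta^2)/A$. This is at most $\frac1{20}$ for large $C_2$.

Let $\cG$ be the event that $f(X_u)>0$ on $[0,\tau_5]$ and $r>2\lambda$ on $[\tau_4,\tau_5]$. Then $\PP(\cG)\ge0.9$. The radial term in $f$ vanishes for $r\le5\lambda$. So, on $\cG$, the path stays in the union of the tubes until $\tau_5$, and in a single tube during $[\tau_4,\tau_5]$. Call its index $I$, and let $z=X'_{\tau_5}$.

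On $\cG$ we have $|X_u|\le5\lambda+2\sqrt m\le0.06\sqrt d$ for $u\le\tau_5$. During the next $2t_0$ time units, the drift moves $X$ by at most $2t_0\sqrt d$. By Doob's inequality, the noise moves it by less than $0.1\sqrt d$, except with probability at most $400t_0=0.04$. This proves the bound on $\tau_\Omega$.

\emph{Step 3: relative entropy.} On $\{r\le4\lambda\}$, the coefficient does not depend on $v$, and it is invariant under coordinatewise multiplication of $p_1$ by elements of $\cC$. Therefore $\PP(\cG,I=\theta\mid v)\le1/N$ for every $\theta$. The coefficient is also invariant under rotations of $x'$, which preserve $\cG$ and $I$. So $z$ is uniform given $(v,I,\cG)$. Conditionally on $\cG$, the law of $(v,I,z,t)$ thus has density at most $2$ with respect to its law under $\QQ$.

Now condition on $v$, $t$ and a path up to $\tau_5$ that lies in $\cG$. The vector $\mathbf e=X_{\tau_5}-(0,v_I,z)$ has length at most $2\rho+\eta\sqrt m\le2\eta\sqrt m$. The process $X_{\tau_5+u}-(1-u/t)\mathbf e$, $0\le u\le t$, starts at $(0,v_I,z)$, ends at $\xi$, and has drift $b(X_{\tau_5+u})+\mathbf e/t$. By Girsanov's theorem and \eqref{drift}, the relative entropy of the conditional law of $\xi$ with respect to the Gaussian law in \eqref{reference} is at most
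\[
\frac14\E\int_0^t|b(X_{\tau_5+u})+\mathbf e/t|^2\dd u\le\frac{\eta^2m}2+\frac{|\mathbf e|^2}{2t}\le\frac{3\eta^2m}{t_0}.
\]
The chain rule and the data processing inequality \cite{CoverThomas} complete the proof.
\end{proof}

\subsection{Proof of the lower bound}

In the reference model, a small scheme cannot tell $\xi$ from a sample of $\nu$ that is independent of the coefficient.

\begin{lemma}\label{lem:blind}
Let $F_v\subset\R^d$ be sets such that $x\in F_v$ can be decided deterministically from $x$, a string $\mathfrak a(v)\in\{0,1\}^s$, and $q$ adaptive queries to $\kappa_v$. Then
\[
\QQ(\xi\in F_v)\le\E\,\nu(F_v)+qN^{-1/2}+s^{1/2}N^{-1/4}.
\]
\end{lemma}
\begin{proof}
Generate $I$ by choosing a uniform subset $T\subset\cC$ of size $\sqrt N$, independently of $v$, and then a uniform element of $T$. Modify the decision procedure so that it stops and accepts whenever a query requires a label with index in $T$. By Lemma \ref{lem:kappa}(c), its output is a function of $(x,\mathfrak a,T,v|_{T^c})$. It accepts every $x\in F_v$.

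For fixed $T$, the labels in $T$ are independent given $v|_{T^c}$. Their mutual informations with $\mathfrak a$ therefore satisfy
\[
\sum_{\theta\in T}\mathrm I(v_\theta;\mathfrak a\mid v|_{T^c})\le\mathrm I(v|_T;\mathfrak a\mid v|_{T^c})\le s\log2 .
\]
Replace $v_I$ in $(\mathfrak a,T,v|_{T^c},v_I)$ by a fresh uniform label. By Pinsker's inequality, the law of this tuple changes by at most $(s/\sqrt N)^{1/2}$ in total variation. The probability that the modified procedure accepts \eqref{reference} changes by at most the same amount.

With the fresh label, the point \eqref{reference} has law $\nu$ and is independent of $(v,T)$. The original procedure accepts it with probability $\E\nu(F_v)$. Its queries are independent of $T$, so one of them requires a label in $T$ with probability at most $q/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the family \eqref{kappa}. Suppose that a scheme has error at most $cK^{-2}$ and that $s+q+1\le N^{1/4}$. Average over $v$ and fix a suitable seed. Since $\kappa\le CK^2$, for small $c$ we obtain a deterministic scheme with
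\begin{equation}\label{small}
\E\int_\Omega|\kappa\widehat u-\kappa G(\cdot,0)|\dd x\le t_0/10 .
\end{equation}
Define
\[
F_v=\{x\in\Omega:\kappa(x)\widehat u(x)\ge e^{m/64}\nu(x)\},\qquad E_v=\Big\{x\in\R^d:\max_{\theta\in\cC}v_\theta\cdot p_2\ge m/2\Big\}.
\]

Under $\nu$, the vector $p_2$ is a uniform sign vector plus independent Gaussian noise of variance $2t\le1$. For fixed $v_\theta$, the variable $v_\theta\cdot p_2$ is thus sub-Gaussian with variance proxy $2m$. Consequently,
\begin{equation}\label{Ev}
\nu(E_v)\le Ne^{-m/16}\le e^{-m/32}\quad\mbox{for every }v .
\end{equation}
Under $\QQ$ and given $t$, the variable $v_I\cdot p_2$ is Gaussian with mean $m$ and variance $2tm$. Hence $\QQ(\xi\notin E_v)\le e^{-m}$.

By \eqref{small} and Lemma \ref{lem:KL}, $\E\|\kappa\widehat u\|_{L^1}\le2$, so $\E\nu(F_v)\le2e^{-m/64}$. Membership in $F_v$ can be decided with $q+1$ queries. Lemma \ref{lem:blind} gives
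\[
\QQ(\xi\notin E_v\setminus F_v)\le e^{-m}+2e^{-m/64}+N^{-1/4}+N^{-1/8}\le e^{-m/500}.
\]
For probability measures $\PP_1,\PP_2$ and an event $\mathcal E$, the data processing inequality implies
\[
\PP_1(\mathcal E)\log\frac1{\PP_2(\mathcal E)}\le\mathrm{KL}(\PP_1\|\PP_2)+\log2 .
\]
Together with Lemma \ref{lem:KL}, this yields
\[
\PP(\xi\notin E_v\setminus F_v\mid\cG)\le\frac{500}m\Big(2\log2+\frac{3\eta^2m}{t_0}\Big)\le0.1 .
\]
In \eqref{occupation}, keep only the times $u\in[\tau_5+t_0,\tau_5+2t_0]$ and the event $\cG\cap\{\tau_\Omega>\tau_5+2t_0\}$. We find
\[
\E\int_{(E_v\setminus F_v)\cap\Omega}\kappa G(\cdot,0)\dd x\ge0.9\,(1-0.1-0.04)\,t_0\ge t_0/2 .
\]
On the other hand, the definition of $F_v$ and \eqref{Ev} give
\[
\int_{(E_v\setminus F_v)\cap\Omega}\kappa\widehat u\dd x\le e^{m/64}\nu(E_v)\le e^{-m/64}.
\]
For large $m$, these two bounds contradict \eqref{small}. Hence $s+q\ge N^{1/4}-1\ge e^{cK}$.
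\end{proof}

The upper and lower bounds can be stated for one and the same problem. Consider all $\kappa\in C^5(\R^d)$ with
\[
1\le\kappa\le d^3,\qquad|\nabla\log\kappa|^2\le K,\qquad|\partial^\alpha\log\kappa|\le d^3\quad(1\le|\alpha|\le5).
\]
Let $\mathrm{cost}(d,K,\epsilon)$ be the least value of $s+q$ among schemes with $\E\|\widehat u-G(\cdot,0)\|_{L^1(\Omega)}\le\epsilon$ for all such $\kappa$.

\begin{corollary}\label{cor:sharp}
For $C\le K\le d$ and $0<\epsilon\le d^{-3}$,
\[
e^{cK}\le\mathrm{cost}(d,K,\epsilon)\le(d/\epsilon)^Ce^{CK}.
\]
In particular, for $K=K(d)\le d$, the cost is polynomial in $d$ and $1/\epsilon$ if and only if $K=O(\log d)$.
\end{corollary}
\begin{proof}
For large $d$, the class contains the family in Theorem \ref{thm:lower}, and $d^{-3}\le cK^{-2}$. This gives the lower bound. For the upper bound, which holds for all $K\le d$, apply Theorem \ref{thm:main}(i) with $\varphi=\log\kappa$, $M=d^3$, and the mollified functions $\chi$ and $\zeta$ of Example \ref{ex:data}. Taking the variables $(\gamma_i,\beta^i)$ as the seed, we obtain a $(0,n^2+2)$-scheme, with $n$ as in that theorem.
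\end{proof}

\begin{remark}
The coefficients \eqref{kappa} contain exponentially many independent labels and are typically not small networks. For this reason the schemes may call $\kappa$ at unit cost, so that the lower bound does not merely reflect the cost of storing $\kappa$. Theorem \ref{thm:lower} shows that the exponential number of calls in \eqref{wn} cannot be avoided, even with trained weights. It does not exclude smaller networks for particular coefficients.
\end{remark}

\section{Conclusions}

We have shown that elliptic problems with arbitrary measure sources can be solved by neural networks whose size and sample number are polynomial in the dimension, apart from a factor exponential in $K=|\Omega|^{2/d}\|\nabla\log\kappa\|_{L^\infty}^2$. The method splits off the fundamental solution as a factor and samples the residual along rays. The exponential factor is necessary already for one point source in a ball, with a smooth scalar coefficient of contrast $O(K^2)$.

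The analysis concerns homogeneous Dirichlet conditions, $d\ge3$ and $K\le d$. The polynomial exponents are large and have not been optimized, and we report no numerical experiments. It would be interesting to test the loss \eqref{emp} in practice, and to find the corresponding thresholds for matrix-valued coefficients and for Neumann conditions.

\end{document}
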